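# A SHORT PROOF OF THE $O(1/\varepsilon^3)$ BOUND FOR THE PROXIMAL CHEBYSHEV CENTER CUTTING PLANE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Shen, Lv, Guo, Gao and Zhao that their proximal Chebyshev center cutting plane algorithm needs $O(1/\varepsilon^3)$ iterations to reach accuracy $\varepsilon$ on a finite convex function that attains its minimum. The proof uses one potential, a sum of two reciprocals, which gains a fixed amount at every iteration, whether descent or null. The explicit constant of the original theorem is false in general. We recover it when the computed subgradients have norm at most $\sqrt8$, and prove a corrected constant without this restriction.

*2020 Mathematics Subject Classification.* Primary: 90C25; Secondary: 65K05.

*Key words and phrases.* Nonsmooth optimization, proximal bundle method, Chebyshev center, iteration complexity, potential function.

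## 1. Introduction

Cutting plane and bundle methods are standard tools for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and an oracle returns its value and one subgradient at any point. We assume throughout that the solution set $X^*$ is nonempty, and write $f^*$ for the minimum. Ouorou [10] proposed to choose trial points by a proximal search for the Chebyshev center of a localization set. Shen, Lv, Guo, Gao and Zhao [12] studied a version of this method, called pc³pa. Their main result [12, Theorem 3.5] is that $f(x^k)-f^*<\varepsilon$ after $O(1/\varepsilon^3)$ iterations.

Their proof follows Kiwiel's analysis [5] of the proximal bundle method. It cuts the run into cycles of null steps, bounds the length of each cycle, sorts the cycles into dyadic groups, and sums over the groups. For the proximal bundle method there are later analyses by Du and Ruszczyński [2], under quadratic growth, and by Díaz and Grimmer [1] and Liao and Zheng [7]. These also bound the descent steps and the cycles separately and then combine the counts.

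In this paper the whole count is replaced by one observation. Let $\delta_k=f(x^k)-f^*$, and let $w_k$ be the optimal value of the dual subproblem. For a suitable weight $A$, and as long as $\delta_k\ge\varepsilon$, the quantity

$$\frac1{w_k}+\frac{A}{\delta_k}$$

is bounded above and gains a fixed amount at every iteration. A null step raises the first term. A descent step may lose the first term, but it raises the second by enough to cover the loss. To our knowledge this potential is new. The one-step estimates behind it are standard; we prove them in full and credit them in Section 5.

The constant in [12] needs a correction, because it omits a factor that depends on the size of the subgradients. The correction leaves the hypotheses and the dependence on all other parameters unchanged.

Section 2 recalls the algorithm and Section 3 contains the complete proof. Section 4 shows on a test problem that the correction is necessary, and determines its order. Section 5 compares the argument with earlier ones. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Euclidean.

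## 2. Proximal Chebyshev center cutting plane algorithm

The method produces centers $x^k$, trial points $z^i$ and subgradients $g^i\in\partial f(z^i)$. The scaling factors, scaled subgradients and scaled linearization errors are

$$\gamma_i=\frac1{1+\sqrt{1+\|g^i\|^2}},\qquad s^i=\gamma_ig^i,\qquad \alpha_{i,k}=\gamma_i\big[f(x^k)-f(z^i)-\langle g^i,x^k-z^i\rangle\big].$$

Thus $0<\gamma_i\le\frac12$, $\|s^i\|<1$ and $\alpha_{i,k}\ge0$. For an index set $I^k\subset\{1,\dots,k\}$ and a parameter $\mu_k>0$, the dual subproblem is

$$w_k=\min\Big\{\frac1{2\mu_k}\Big\|\sum_{i\in I^k}\lambda_is^i\Big\|^2+\sum_{i\in I^k}\lambda_i\alpha_{i,k}\ :\ \lambda\ge0,\ \sum_{i\in I^k}\lambda_i=1\Big\}. \tag{2}$$

Given a minimizer $\lambda^k$, let $p^k$, $a_k$ and $\bar\gamma_k$ be the averages of $s^i$, $\alpha_{i,k}$ and $\gamma_i$ with weights $\lambda_i^k$. Then

$$0\le w_k=\frac{\|p^k\|^2}{2\mu_k}+a_k\le\sigma_k:=\frac{\|p^k\|^2}{\mu_k}+a_k. \tag{3}$$

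**Algorithm pc³pa** [12].

**Step 0:** Fix $0<\kappa<1$ and $0<\mu_{\min}\le\mu_1\le\mu_{\max}<\infty$. Call the oracle at a starting point $x^1=z^1$, and put $I^1=\{1\}$, $k=1$.

**Step 1:** Stop if $g^k=0$.

**Step 2:** Solve (2) and call the oracle at $z^{k+1}=x^k-p^k/\mu_k$.

**Step 3:** If $f(z^{k+1})\le f(x^k)-2\kappa\sigma_k$, put $x^{k+1}=z^{k+1}$ (*descent step*). If not, put $x^{k+1}=x^k$ (*null step*).

**Step 4:** Pick $\mu_{k+1}\in[\mu_k,\mu_{\max}]$, with $\mu_{k+1}=\mu_k$ if the center has moved.

**Step 5:** Pick $I^{k+1}$ containing $k+1$ and the support of $\lambda^k$. Return to Step 1 with $k+1$ in place of $k$.

**Remark 1.** If the method stops at index $k$, then $z^k$ solves (1). We define $w_k$ and the averages at that index too, and all statements below refer to indices that the method reaches. We exclude the trivial case $g^1=0$.

## 3. Convergence analysis

Put $\delta_k=f(x^k)-f^*$, $d_k=\operatorname{dist}(x^k,X^*)$, and

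$$G=\sup_i\|s^i\|\in(0,1],\qquad \Gamma=\sup_i\frac1{\gamma_i}\ge2,\qquad D=\sup_kd_k,$$

$$M=\mu_{\max}D^2,\qquad c=\frac{8G^2}{(1-\kappa)^2\mu_{\min}}.$$

By (3) and Step 3, the sequence $\delta_k$ is nonincreasing and

$$\delta_k-\delta_{k+1}\ge2\kappa w_k\quad\text{at a descent step.} \tag{4}$$

The first lemma bounds $w_k$ from below.

**Lemma 3.1.** *Let $x^*\in X^*$, $u=x^k-x^*$ and $t\in[0,1]$. Then*

$$w_k\ge t\bar\gamma_k\delta_k+\frac{\mu_k}2\Big(\|tu-p^k/\mu_k\|^2-t^2\|u\|^2\Big). \tag{5}$$

*Moreover, $D$ and $\Gamma$ are finite.*

*Proof.* The subgradient inequality $f^*\ge f(z^i)+\langle g^i,x^*-z^i\rangle$ can be written as $\gamma_i\delta_k\le\alpha_{i,k}+\langle s^i,u\rangle$. Averaging gives

$$a_k\ge ta_k\ge t\bar\gamma_k\delta_k-t\langle p^k,u\rangle.$$

Adding $\|p^k\|^2/(2\mu_k)$ and completing the square proves (5).

At a descent step, (5) with $t=1$ and (4) give

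$$\|x^{k+1}-x^*\|^2-\|x^k-x^*\|^2\le\frac{2w_k}{\mu_k}\le\frac{\delta_k-\delta_{k+1}}{\kappa\mu_{\min}}.$$

Hence $\|x^k-x^*\|^2+\delta_k/(\kappa\mu_{\min})$ never increases, and the centers are bounded. So are the trial points, since $\|z^{k+1}-x^k\|\le1/\mu_{\min}$. A finite convex function has bounded subgradients on bounded sets, so $\Gamma<\infty$. ∎

The second lemma bounds $w_k$ from above.

**Lemma 3.2.** *We have $w_k\le c$ for every $k$, and $w_k-w_{k+1}\ge w_k^2/c$ at a null step.*

*Proof.* At a null step, write $s=s^{k+1}$ and $\alpha=\alpha_{k+1,k+1}$. The test in Step 3 has failed and $\gamma_{k+1}\le\frac12$, so

$$\alpha+\langle s,p^k\rangle/\mu_k=\gamma_{k+1}\big[f(x^k)-f(z^{k+1})\big]\le\kappa\sigma_k.$$

In the next subproblem, give weight $\beta\in[0,1]$ to the new index and weights $(1-\beta)\lambda^k$ to the old ones. The center is unchanged and $\mu_{k+1}\ge\mu_k$, so

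$$\begin{aligned}
w_{k+1}&\le\frac{\|p^k+\beta(s-p^k)\|^2}{2\mu_k}+a_k+\beta(\alpha-a_k)\\
&=w_k+\beta\Big(\alpha+\frac{\langle s,p^k\rangle}{\mu_k}-\sigma_k\Big)+\frac{\beta^2\|s-p^k\|^2}{2\mu_k}\\
&\le w_k-\beta(1-\kappa)w_k+\frac{2\beta^2G^2}{\mu_{\min}}.
\end{aligned} \tag{6}$$

Taking $\beta=0$ shows that a null step does not increase $w_k$. At the start and after a descent step we have $x^k=z^k$ and $\alpha_{k,k}=0$, so the choice $\lambda_k=1$ in (2) gives $w_k\le G^2/(2\mu_{\min})\le c$. This bound therefore holds for all $k$. It allows the choice $\beta=(1-\kappa)\mu_{\min}w_k/(4G^2)\le1$ in (6), which gives $w_{k+1}\le w_k-w_k^2/c$. ∎

We can now prove the main result.

**Theorem 3.3.** *Let $f:\mathbb R^n\to\mathbb R$ be convex with $X^*\neq\emptyset$, and let $\varepsilon>0$. The centers of pc³pa satisfy $f(x^k)-f^*<\varepsilon$ whenever*

$$k\ge K(\varepsilon):=\frac{32\,\Gamma^2G^2}{\kappa(1-\kappa)^2\mu_{\min}\,\varepsilon}\,\max\Big\{1,\frac{\Gamma\mu_{\max}D^2}{\varepsilon}\Big\}^2. \tag{7}$$

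*The constants $G$, $\Gamma$ and $D$ are finite and independent of $\varepsilon$. Thus an $\varepsilon$-solution is found within $O(1/\varepsilon^3)$ iterations.*

*Proof.* Suppose that $\delta_N\ge\varepsilon$. We show that $N<K(\varepsilon)$. Put

$$t=\min\{1,\varepsilon/(\Gamma M)\},\qquad \theta=t/(2\Gamma)\le\tfrac14.$$

For $k\le N$ we have $tM\le\delta_k/\Gamma$. So (5), with $x^*$ the minimizer nearest to $x^k$, gives

$$w_k\ge\frac{t\delta_k}\Gamma-\frac{t^2M}2\ge\theta\delta_k>0. \tag{8}$$

Define

$$P_k=\frac1{w_k}+\frac1{2\kappa\theta^2\delta_k}.$$

We claim that $P_{k+1}-P_k\ge1/c$ for every $k<N$. At a null step the second term is unchanged, and Lemma 3.2 gives

$$\frac1{w_{k+1}}-\frac1{w_k}\ge\frac{w_k-w_{k+1}}{w_k^2}\ge\frac1c.$$

At a descent step, (4) and (8) give

$$\frac1{\delta_{k+1}}-\frac1{\delta_k}\ge\frac{\delta_k-\delta_{k+1}}{\delta_k^2}\ge\frac{2\kappa w_k}{\delta_k^2}\ge\frac{2\kappa\theta^2}{w_k},$$

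so $P_{k+1}-P_k\ge1/w_{k+1}\ge1/c$. This proves the claim. Since also $P_1\ge1/w_1\ge1/c$, we conclude from (8) that

$$N\le cP_N\le\frac c{\theta\varepsilon}+\frac c{2\kappa\theta^2\varepsilon}<\frac c{\kappa\theta^2\varepsilon}=K(\varepsilon).\qquad∎$$

**Remark 2.** The threshold of [12, Theorem 3.5], as computed from formula (46) of that paper, is

$$K_0(\varepsilon)=\frac{2^9G^2}{\kappa(1-\kappa)^2\mu_{\min}\,\varepsilon}\,\max\Big\{1,\frac{8\mu_{\max}D^2}{\varepsilon}\Big\}^2. \tag{9}$$

Here $G$ bounds all the scaled subgradients, which is how it is used in [12, Lemma 3.4]. For every $\varepsilon>0$,

$$K(\varepsilon)\le(\Gamma/4)^2\max\{1,\Gamma/8\}^2\,K_0(\varepsilon).$$

Thus (7) covers both regimes of (9). It implies (9) itself when $\Gamma\le4$, that is, when $\sup_i\|g^i\|\le\sqrt8$.

The factor $\Gamma$ is absent from [12] because formulas (11) and (22) there replace $\gamma_i[f(x)-f(x^k)]$ by the upper bound $\frac12[f(x)-f(x^k)]$. This step is not valid when $f(x)<f(x^k)$, and it is applied at a minimizer.

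## 4. A test problem and the size of the constant

This section is not needed for Theorem 3.3. We first show that no proof can give (9) without restriction.

**Example.** For $L\ge2$, take

$$f(x)=L|x|\ \text{ on }\mathbb R,\qquad x^1=1,\qquad\mu_{\min}=\mu_{\max}=L,\qquad\kappa=\tfrac12,\qquad\varepsilon=L/2.$$

Since $|z^{k+1}-x^k|<1/L$, all centers and trial points with index $k\le L/2+1$ are at least $\frac12$. For these $k$ the method does not stop, and $\delta_k\ge\varepsilon$. On the other hand $D=1$, because $f(x^k)$ is nonincreasing. Therefore

$$K_0(\varepsilon)=2^{21}G^2/L^2\le2^{21}/L^2.$$

So the threshold (9) fails for large $L$. It fails even if $G$ is replaced by the unscaled bound $L$, since it then equals $2^{21}$.

In this example $\Gamma/L\to1$ as $L\to\infty$. A valid threshold of the form $C\,\Gamma^qK_0(\varepsilon)$, with $C$ an absolute constant, must therefore have $q\ge3$. Theorem 3.3 gives $q=4$. Including the distance to $X^*$ in the potential gives the best exponent.

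**Proposition 4.1.** *Under the assumptions of Theorem 3.3, $f(x^k)-f^*<\varepsilon$ whenever $k\ge\Gamma^3K_0(\varepsilon)/16$.*

*Proof.* Let $N$ and $\theta$ be as in the proof of Theorem 3.3, and put

$$E_k=\delta_k+2\kappa M-\kappa\mu_k(D^2-d_k^2),\qquad R=1+2\kappa M/\varepsilon.$$

Since $0\le\mu_k(D^2-d_k^2)\le M$, we have $R\varepsilon/2\le E_k\le R\delta_k$ for $k\le N$.

Let $k<N$. A null step does not increase $E_k$, because $\mu_{k+1}\ge\mu_k$. At a descent step $\mu_{k+1}=\mu_k$, and (5) with $t=1$ and $x^*$ nearest to $x^k$ gives $\mu_k(d_k^2-d_{k+1}^2)\ge2\delta_k/\Gamma-2w_k$. With (4) this yields $E_k-E_{k+1}\ge2\kappa\delta_k/\Gamma$. Hence, by (8),

$$\frac1{E_{k+1}}-\frac1{E_k}\ge\frac{2\kappa}{\Gamma R^2\delta_k}\ge\frac{2\kappa\theta}{\Gamma R^2w_k}.$$

As before, the potential $1/w_k+\Gamma R^2/(2\kappa\theta E_k)$ is at least $1/c$ at $k=1$ and gains at least $1/c$ at each step. Thus

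$$N\le\frac c{\theta\varepsilon}+\frac{c\,\Gamma R}{\kappa\theta\varepsilon}<\frac{2c\,\Gamma R}{\kappa\theta\varepsilon}.$$

With $m=\max\{1,8M/\varepsilon\}$ we have $R\le2m$, $1/\theta\le\Gamma^2m$ and $K_0(\varepsilon)=64cm^2/(\kappa\varepsilon)$. It follows that $N<\Gamma^3K_0(\varepsilon)/16$. ∎

## 5. Conclusions

The $O(1/\varepsilon^3)$ bound for pc³pa follows from two one-step estimates and one telescoping sum. Compared with [1, 5, 7, 12], the proof has no count of descent steps, no bound on the length of a cycle, and no summation over cycles or dyadic groups. It uses neither the primal subproblem nor the exact proximal point, and it treats both regimes of $\varepsilon$ at once. The boundedness of the iterates comes from the same inequality (5) as the lower bound on $w_k$. The papers [1, 7] also prove results for the bundle method that we do not attempt, including faster rates under smoothness and, in [7], a better dependence on $1-\kappa$.

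The ingredients are due to others.

- The recursion of Lemma 3.2 appears in [1, 5, 12]. Its proof above is a conditional gradient step on the dual problem, a view of null steps developed in [3, 6].
- Lemma 3.1 merges scaled versions of two classical estimates; see [11, Lemma 7.12 and (7.64)].
- Telescoping reciprocals is the textbook argument for the gradient method [9].
- A linear bound like (8) is standard under quadratic growth [2, 8], and Grimmer [4] showed how rates without growth follow from rates with it.
- Lin and Zhang [8] use the analogue of $w_k$ as a potential for null steps, with a separate count of descent steps.

The contribution of this paper is to combine the two reciprocals into one potential for the whole run, and to correct the constant.
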